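# A Short Proof of the Stability Theorem for EAQR in Cooperative Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang and Wang's theorem on the multiagent Q-learning algorithm EAQR. The theorem concerns the continuous-time model with exploration rate ε = 0, in a cooperative repeated game with at least three players where any two optimal pure joint strategies differ in every component. It states that these strategies are exactly the stable critical points. Both halves follow from one estimate: if every player strictly prefers its component of the same optimal joint strategy, then the model converges to that strategy. The proof uses no Jacobian and no list of critical points. It also covers mixed critical points that the original proof omits, and it gives an explicit region of attraction.

## 1. Introduction

In cooperative multiagent reinforcement learning, several agents try to reach the best team reward while each learns only about its own actions. A common way to study a learning rule is to replace it by differential equations and ask which critical points are stable. Kianercy and Galstyan [1], for example, did this for Boltzmann Q-learning in two-player two-action games.

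Zhang and Wang [2] introduced EAQR (exploring actions according to Q-value ratios). Their Theorem 1 assumes ε = 0, at least three players, and optimal pure joint strategies that share no component action. It identifies the stable critical points with these strategies. Their proof, the only earlier one known to us, first discards the actions that cannot earn the optimal reward and then solves for the critical points. It next expands the characteristic determinant of the Jacobian at the pure points. Finally, it extracts a positive eigenvalue at one mixed point, by transformations that depend on the parity of the number of players and are not displayed. With three or more optimal strategies there are further mixed critical points, which that proof does not treat (Case 1 below).

Our main idea comes from the power method for orthogonally decomposable tensors, studied by Zhang and Golub [3], Anandkumar et al. [4], and Auddy and Yuan [5]. There one compares each coordinate with the leading one and observes that an iteration raises the ratio to a power greater than one. We carry this comparison over to EAQR by the standard first-contact argument for differential inequalities [6]. Robeva and Seigal [7] solved tensor equations similar to our critical point equations. For replicator dynamics, explicit regions of attraction were obtained by Panageas and Piliouras [8] and Hirota [9]. None of these results is assumed below.

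The first contribution of this paper is to derive stability and instability from the same estimate. The estimate shows that each optimal strategy attracts every state in which all players strictly prefer it. A one-line identity puts every critical point in the closure of such a region, so every other critical point is unstable. This removes the reduction of the model, the enumeration of critical points, both determinant computations, and the appeal to linearization. The second contribution is that the argument covers all critical points, including the omitted ones.

Section 2 fixes the terminology, and Section 3 recalls the model. Section 4 proves the theorem and discusses two cases. Section 5 concludes.

## 2. Preliminaries of Repeated Games and Stability

*2.1. Repeated Games.* There are $n$ players, and player $i$ has a finite action set $A_i$. Each joint action determines a global immediate reward. A pure joint strategy is *optimal* if it maximizes this reward. We write

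$$N=\sum_{i=1}^n |A_i|,\qquad M=\prod_{i=1}^n |A_i|.$$

Throughout, there are $m\ge1$ optimal pure joint strategies, and any two of them differ in every component. We can therefore number the actions of player $i$ as $1,\dots,|A_i|$ so that the optimal strategies are $(j,\dots,j)$ for $j=1,\dots,m$.

*2.2. Stability.* A *critical point* is a zero of the vector field. It is *Lyapunov stable* if, for each of its neighborhoods, all solutions starting close enough to it remain in that neighborhood. Otherwise it is *unstable*. It is *asymptotically stable* if it is Lyapunov stable and attracts all nearby solutions. The norm $\|\cdot\|$ is the maximum norm.

## 3. The Model of EAQR

The Q-value $Q^i_l\in[0,1]$ estimates the probability that action $l$ of player $i$ earns the optimal reward. When $\varepsilon=0$, this action is played with probability

$$p^i_l=\frac{Q^i_l}{S_i},\qquad S_i=\sum_{l\in A_i}Q^i_l .$$

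The state space is thus $\Omega=\{Q\in[0,1]^N: S_i>0\text{ for all }i\}$. The continuous-time model [2, equations (6) and (7)], with all actions retained, is

$$\dot Q^i_l=f^i_l(Q)-Q^i_l,\qquad 
f^i_l(Q)=\begin{cases}\prod_{k\ne i}p^k_l, & l\le m,\\[2pt] 0,& l>m.\end{cases}\tag{1}$$

Equivalently,

$$Q(t)=e^{-t}Q(0)+\int_0^t e^{s-t}f(Q(s))\,ds. \tag{2}$$

Solutions starting in $\Omega$ exist for all $t\ge0$ and stay in $\Omega$. Indeed, extend $f$ by evaluating it at the absolute values of the entries. The extension is locally Lipschitz, with entries in $[0,1]$, wherever no player's vector is zero. Then (2) gives $e^{-t}Q^i_l(0)\le Q^i_l(t)\le1$, which confines the solution to a compact subset of $\Omega$ on bounded time intervals.

For $j\le m$, the optimal strategy $(j,\dots,j)$ is represented by the state $E_j$ in which every player gives Q-value 1 to action $j$ and 0 to all other actions. Since $f(E_j)=E_j$, this is a critical point.

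## 4. Stability of the Critical Points of EAQR

**Theorem 1** (Zhang and Wang [2]). *Let $n\ge3$ and $\varepsilon=0$, and suppose that any two of the $m$ optimal pure joint strategies differ in every component. Then $E_1,\dots,E_m$ are asymptotically stable critical points of (1), and every other critical point in $\Omega$ is unstable.*

*Proof 1.* We prove one estimate and apply it twice.

*Step 1: A common preference is amplified.* Let $j\le m$ and $0<c<1$, and suppose that

$$Q^i_l(0)<c\,Q^i_j(0)\qquad\text{for all } i \text{ and all } l\ne j. \tag{3}$$

Put $\kappa=(1-c)/(2M)$ and $b(t)=ce^{-\kappa t}$. We claim that all the gaps $g^i_l=b\,Q^i_j-Q^i_l$, $l\ne j$, stay positive.

If not, there is a first time $t>0$ at which some gap $g^i_l$ vanishes, and then $\dot g^i_l\le0$. At that time $p^k_a\le b\,p^k_j$ for all $k$ and all $a\ne j$. In particular, $j$ is every player's most probable action, so $p^k_j\ge1/|A_k|$. Multiplying over $k\neq i$, and using $n\ge3$ and $b\le c<1$, we get

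$$f^i_j\ge \frac1M,\qquad f^i_l\le b^{\,n-1}f^i_j\le c\,b\,f^i_j .$$

(The second bound is trivial for $l>m$.) Since $g^i_l=0$ and $Q^i_j\le1$,

$$\dot g^i_l=b f^i_j-f^i_l-\kappa b\,Q^i_j-g^i_l\ \ge\ b\left(\frac{1-c}{M}-\kappa\right)>0 .$$

This contradiction proves the claim.

Consequently $p^i_l\le b$ at all times, for all $i$ and all $l\ne j$. Thus $f^i_l\le b$ for $l\neq j$, and $1-f^i_j\le\sum_{k\ne i}(1-p^k_j)\le Nb$. Hence $\|f(Q(t))-E_j\|\le Nce^{-\kappa t}$. Inserting this in (2) and using $\kappa\le1/2$ gives

$$\|Q(t)-E_j\|\le\bigl(\|Q(0)-E_j\|+2Nc\bigr)e^{-\kappa t}. \tag{4}$$

*Step 2: Each $E_j$ is asymptotically stable.* Let $\delta=\|Q(0)-E_j\|\in(0,1/4]$. Then $Q^i_l(0)\le\delta<2\delta\,Q^i_j(0)$ for $l\ne j$. So (3) holds with $c=2\delta$, and (4) yields

$$\|Q(t)-E_j\|\le(1+4N)\,\delta\,e^{-t/(4M)} .$$

*Step 3: Every other critical point is unstable.* At a critical point $Q$ we have $Q=f(Q)$. Thus $Q^i_l=0$ for $l>m$, and

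$$(Q^i_l)^2=Q^i_l\,f^i_l=S_i\prod_{k=1}^n p^k_l\qquad\text{for } l\le m. \tag{5}$$

The product does not depend on $i$. Choose an index $j\le m$ that maximizes it. Then $Q^i_j\ge Q^i_l$ for every player $i$ and every action $l$.

For any $\eta\in(0,1)$, these inequalities become strict, for $l\ne j$, at the state $(1-\eta)Q+\eta E_j\in\Omega$. That state therefore satisfies (3) for some $c<1$, and by (4) its solution converges to $E_j$. Since $\eta$ can be arbitrarily small, $Q$ is unstable unless $Q=E_j$. ∎

The following two cases illustrate the theorem and are not needed for its proof.

*Case 1.* There are at least three optimal strategies.

For any nonempty $T\subseteq\{1,\dots,m\}$, set $Q^i_l=|T|^{1-n}$ for $l\in T$ and $Q^i_l=0$ otherwise. Each player then mixes uniformly over $T$, and (1) shows that $Q$ is critical. For example, with three players, three actions each, and $m=3$, every player may have Q-values $(1/4,1/4,0)$. The same pattern of equilibria occurs in the nonlinear urns of Laruelle and Pagès [10, Proposition 2.3]. The list in [2] contains only $|T|=1$ and $|T|=m$, whereas Step 3 applies to every $T$.

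*Case 2.* There are only two players.

If $n=2$ and $m\ge2$, give both players the same probability vector supported on $\{1,\dots,m\}$ as their Q-values. Every such state is critical, as observed for two and three actions in [2]. Hence no $E_j$ is asymptotically stable, and the assumption $n\ge3$ cannot be dropped. In the proof, it enters only through $b^{n-1}\le cb$.

*Remark.* Working in $\Omega$ loses nothing from the statement in [2], for two reasons.

First, the algorithm lets a player with $S_i=0$ choose an action uniformly at random, but this creates no new critical point. The state $Q=0$ is not critical, since $f^i_1>0$ there. If a critical point has an entry $Q^k_l=f^k_l>0$, then $l\le m$ and all players use action $l$ with positive probability. So $Q^i_l=f^i_l>0$ for every $i$.

Second, $E_j$ is also asymptotically stable if small perturbations outside $[0,1]^N$ are allowed in the rational equations (1). The rows of $Df(E_j)$ indexed by actions $l\ne j$ vanish, because $f^i_l$ is zero or has at least two factors vanishing at $E_j$. The columns indexed by action $j$ vanish, because changing only those entries leaves every $p^i_l$ fixed. Hence $Df(E_j)^2=0$, and the only eigenvalue of the Jacobian $Df(E_j)-I$ is $-1$, as stated in [2].

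## 5. Conclusions

We have reproved the stability theorem for the continuous-time model of EAQR with ε = 0, at least three players, and optimal strategies that share no component action. Estimate (4) gives stability of the optimal strategies, and together with identity (5) it gives instability of all other critical points. Under the same assumptions, it also shows that $E_j$ attracts, at an exponential rate, every state in which action $j$ is each player's unique greedy action. As in [2], the theorem concerns the differential equations. Convergence of the sampled algorithm is a separate question.

## References

[1] A. Kianercy and A. Galstyan, "Dynamics of Boltzmann Q learning in two-player two-action games," *Physical Review E*, vol. 85, no. 4, article 041145, 2012.

[2] Z. Zhang and D. Wang, "EAQR: a multiagent Q-learning algorithm for coordination of multiple agents," *Complexity*, vol. 2018, Article ID 7172614, 14 pages, 2018.

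[3] T. Zhang and G. H. Golub, "Rank-one approximation to high order tensors," *SIAM Journal on Matrix Analysis and Applications*, vol. 23, no. 2, pp. 534–550, 2001.

[4] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *Journal of Machine Learning Research*, vol. 15, pp. 2773–2832, 2014.

[5] A. Auddy and M. Yuan, "Perturbation bounds for (nearly) orthogonally decomposable tensors," 2020, arXiv:2007.09024.

[6] W. Walter, *Differential and Integral Inequalities*, Springer, 1970.

[7] E. Robeva and A. Seigal, "Singular vectors of orthogonally decomposable tensors," 2016, arXiv:1603.09004.

[8] I. Panageas and G. Piliouras, "Average case performance of replicator dynamics in potential games via computing regions of attraction," 2014, arXiv:1403.3885.

[9] D. Hirota, "Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics," 2026, arXiv:2611.20407.

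[10] S. Laruelle and G. Pagès, "Nonlinear randomized urn models: a stochastic approximation viewpoint," 2013, arXiv:1311.7367.
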